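# Limit laws and power of locality scan statistics for all window lengths in time series of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scan statistics for change-points in a dynamic network depend on a vertex-standardization window $\tau$, a temporal window $\ell$ and a neighborhood radius $k$. Wang, Tang, Park and Priebe studied two families of them in a stochastic block model for $\tau=1$, $\ell=0$ and $k\le1$, and left the other cases open. We determine the asymptotic distribution for all fixed $\tau\ge1$, $\ell\ge0$ and $k\ge0$, apart from five combinations for which we show that the statistic is undefined with non-vanishing probability. For $\tau\ge2$ and $k\le 1$ the maxima have Fréchet or mixed Fréchet limits. One of the published Gumbel limits is shown to be Gaussian instead. We derive limiting power functions and detection thresholds. For $k=1$ one family dominates the other at every window length where both are defined, and for $k=0$, $\tau\ge4$ the order is reversed.

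## I. Introduction

A small group of actors that begins to communicate more often is a basic kind of anomaly in a dynamic network. The scan method of Priebe, Conroy, Marchette and Park [2] looks for such a group in three steps. It counts edges near each vertex, standardizes each count against its last $\tau$ values, and standardizes the maximum over vertices against its own last $\ell$ values. The past counts may use past neighborhoods, which gives the locality statistic $\Psi$. They may instead use the present neighborhood, which gives the statistic $\Phi$, motivated by [3].

Most of the available theory omits the vertex standardization. Bollobás [4] obtained the Gumbel limit of the maximum degree of a random graph. Rukhin and Priebe compared the maximum degree with the edge count as a test statistic [5] and treated the unstandardized scan of radius one [6]. Tang et al. [7] considered $\tau=0$ and $\ell\to\infty$. Limit laws for other maximal rooted counts in a single graph appear in [8] and [9]. The fully standardized scan has been assessed by simulation, for example in [10], while recent theory such as [11] concerns statistics based on latent positions.

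The closest work is that of Wang, Tang, Park and Priebe [1]. For $\tau=1$, $\ell=0$ and $k\le1$ they state blockwise Gumbel limits, and they conclude that $\Psi$ is inadmissible for $k=1$. Their first open problem asks for the power when $1<\tau<\infty$, $0<\ell<\infty$ or $k\ge2$. To our knowledge it has remained open, although their data analysis uses $\tau=\ell=20$.

In this paper we solve that problem in the model of [1] with one dominant block. Let $n$ be the number of vertices and $m$ the size of the anomalous group.

- For $\tau\ge2$ and $k\le1$, the maximum is attained at a vertex whose estimated variance is accidentally small, and the limit is Fréchet or mixed Fréchet (Theorem 4). The statistic $\Psi$ then needs $m$ of order $n^{1/2+1/(2\tau)}$. The statistic $\Phi$ needs only order $\sqrt n$ when $k=1$, and it is powerless for every $m=o(n)$ when $k=0$.
- For $\tau=1$ we obtain the joint law over time, and hence every $\ell$. For $\Phi$ with $k=1$ the limit is Gaussian (Theorem 2), which corrects [1, Theorem 5]. The other three statistics have sharp thresholds of order $\sqrt{n\log n}$.

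Several ingredients are known. We count exceedances by factorial moments, as in [4]. The reduction of $\Psi$ to a degree follows [6] and [8]. The Gaussian limit has the same cause as in Berman's result on equicorrelated maxima [12]. A periodic correction to a local limit theorem, like the one in Lemma 10, was found for arithmetic progressions in [13]. Our main technical step is a joint local limit theorem for the locality statistics of several vertices and the total edge counts.

Sections II–IV give the model, the testing problem and the statistics. Sections V and VI treat $\tau=1$ and $\tau\ge2$. Section VII adds $k\ge2$ and compares powers, and Section VIII lists open questions. Proofs are in the Appendix.

### A. Notation

Limits are taken as $n\to\infty$. The standard normal density and upper tail are $\varphi$ and $Q$. The variables $\xi$ and $Z_t$, $t\in\mathbb Z$, are independent standard normals. For vectors, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line.

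A quantity is *negligible* if it is $O(n^{-L})$ for every $L$, and an event is negligible if its probability is. The *star* of a vertex is the family of edge indicators of the pairs containing it.

## II. Random graph model

The vertex set $V=[n]$ is divided into blocks $V_1,\dots,V_B$ of sizes $n_1,\dots,n_B$, with $B\ge2$ fixed. As in the analysis of $k=1$ in [1], we assume
$$n_b=o(n)\qquad(2\le b\le B).\tag{1}$$
The edge indicators $A_t(u,v)$ of $G_t$ are independent over pairs and times. Their means $P_t(u,v)$ depend only on $t$ and on the blocks of $u$ and $v$. We write $\mathcal N_t(v)$ for the set of neighbors of $v$ in $G_t$, and $\mathcal E_t$ for the number of edges of $G_t$.

## III. Change-point detection problem

The block matrix $\mathbf P^0$ has diagonal $(p,h_2,\dots,h_{B-1},p)$ and all other entries $p$. The matrix $\mathbf P^A$ is the same, except that its last diagonal entry is $p+\delta$. The numbers $p,h_b,p+\delta\in(0,1)$ are fixed, $\delta>0$, and $q=1-p$. Blocks $2,\dots,B-1$ are called *chatty*. The anomalous block is $K=V_B$, of size $m=n_B$.

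We test for a change at time $0$. Under $H_0$ all graphs follow $\mathbf P^0$. Under $H_A$ the graph $G_0$ follows $\mathbf P^A$ and the earlier graphs follow $\mathbf P^0$. Results are stated under $H_A$, and taking $m=0$ gives $H_0$.

## IV. Locality statistics for change-point detection

### A. Two locality statistics

For $k\ge1$, let $\Phi_{t,t';k}(v)$ be the number of edges of $G_{t'}$ with both ends within distance $k$ of $v$ in $G_t$. Let $\Phi_{t,t';0}(v)=|\mathcal N_t(v)\cap\mathcal N_{t'}(v)|$, and let $\Psi_{t;k}=\Phi_{t,t;k}$. The symbol $J_{t,t';k}$ stands for either $\Psi_{t';k}$ or $\Phi_{t,t';k}$. We name a choice of statistic and radius by a pair such as $(\Phi,1)$.

### B. Temporally-normalized statistics

For $y=(y_0,\dots,y_j)$, let $\bar y$ and $\mathrm{sd}(y)$ be the sample mean and sample standard deviation of $y_1,\dots,y_j$, the latter with divisor $j-1$. Put $\mathrm{dev}(y)=y_0-\bar y$ and
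$$\mathsf H_0(y)=y_0,\qquad \mathsf H_1(y)=y_0-y_1,\qquad \mathsf H_j(y)=\mathrm{dev}(y)/\mathrm{sd}(y)\quad(j\ge2).$$
The statistics of [1] are
$$\widetilde J_t(v)=\mathsf H_\tau\big((J_{t,t-j;k}(v))_{j=0}^{\tau}\big),\qquad M(t)=\max_v\widetilde J_t(v),$$
$$S_{\tau,\ell,k}=\mathsf H_\ell\big(M(0),\dots,M(-\ell)\big).$$
If a denominator vanishes we set $S_{\tau,\ell,k}=0$. The test rejects when $S_{\tau,\ell,k}$ exceeds its upper $\alpha$-quantile under $H_0$, where $0<\alpha<1$. Its power is $\beta$.

To cover every $\ell$, we find the joint law of $M(t)$ over $T=\{-\ell,\dots,0\}$. We use the abbreviations
$$\varsigma=n\sqrt{pq/2},\qquad\rho=\frac p{\sqrt{1-p^2}},\qquad\sigma=\frac{p^2\varsigma}{\rho},\qquad \zeta=\lim\frac{\delta m^2}{2\varsigma}.$$
For a signal parameter such as $\zeta$, we write $\zeta_t=\zeta\mathbf 1\{t=0\}$.

## V. Power Estimates of $S_{\tau=1,\ell,k\le1}$

Let $\mu_{v,t}$ and $s_{v,t}$ be the exact mean and standard deviation of $\widetilde J_t(v)$, and let $\mu_v,s_v$ be their values under $H_0$. As observed in [1], a chatty block can mask the signal for $(\Phi,0)$. The following condition rules this out. It is needed only for $(\Phi,0)$ with $\tau=1$:
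$$n_b\big(h_b(1-h_b)-pq\big)_+=o(\sqrt{n\log n})\qquad(1<b<B).\tag{2}$$

**Theorem 1.** *Let $\tau=1$ and consider $(\Psi,0)$, $(\Psi,1)$ or $(\Phi,0)$.*

*(a) Uniformly in $(x_t)\in\mathbb R^T$,*
$$\mathbb P\big(M(t)\le x_t,\ t\in T\big)-\prod_{t\in T}\prod_{v}\Big(1-Q\Big(\frac{x_t-\mu_{v,t}}{s_{v,t}}\Big)\Big)\to0.$$
*This part remains true if (1) is replaced by $n_1\ge cn$.*

*(b) Let $m=O(\sqrt{n\log n})$, and assume (2) for $(\Phi,0)$. Define $a_n$ by $\sum_vQ((a_n-\mu_v)/s_v)=1$, and let $b_n=s_u/\sqrt{2\log n}$ for $u\in V_1$. Suppose that $\sum_{v\in K}Q((a_n-\mu_{v,0})/s_{v,0})\to\kappa\in[0,\infty]$. Then the variables $(M(t)-a_n)/b_n$ converge jointly to independent $M_t^*$ with*
$$\mathbb P(M_t^*\le x)=\exp\big(-e^{-x}-\kappa_te^{-x/\sqrt2}\big).$$
*Here $\kappa=\infty$ means that $M_0^*=\infty$.*

The fourth statistic behaves differently.

**Theorem 2.** *Let $\tau=1$ and $m=O(\sqrt n)$, and consider $(\Phi,1)$. There are constants $a_n\sim2\sigma\sqrt{\log n}$, not depending on $m$, such that*
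$$M(t)=a_n+p^2(\mathcal E_t-\mathcal E_{t-1})+o_P(n),\qquad t\in T.$$
*If $\zeta$ exists, then $(M(t)-a_n)/(p^2\varsigma)$ converges jointly to $M^*_t=Z_t-Z_{t-1}+\zeta_t$.*

Thus the maximum has Gaussian fluctuations of order $n$, whereas [1, Theorem 5] asserts Gumbel fluctuations of order $n/\sqrt{\log n}$. The discrepancy comes from [1, Lemma 7], which states that the correlation between two vertices is $O(1/n)$. Two neighborhoods share about $n^2p^4/2$ pairs, and each shared pair contributes $2pq$ to the covariance. The variance is asymptotic to $n^2p^3q$, so the correlation tends to $p^2$.

## VI. Power Estimates of $S_{\tau\ge2,\ell,k\le1}$

The counts are integers, so their sample variance can vanish. Call the following five combinations *improper*: $(\Psi,0)$ and $(\Phi,0)$ with $\tau\in\{2,3\}$, and $(\Phi,1)$ with $\tau=2$. All other combinations are *proper*.

**Proposition 3.** *Let $\tau\ge2$ and $k\le1$. In a proper case, the denominators of all $\widetilde J_t(v)$, $t\in T$, exceed $1$ with probability tending to one. In an improper case, the probability that one of them vanishes is bounded away from zero.*

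In particular, flooring these denominators at $1$, as in [2], does not affect the proper cases.

Put $d=\tau-1$, $\mathbf Z_t=(Z_t,\dots,Z_{t-\tau})$ and
$$c_d=\frac{(d/2)^{d/2}}{\Gamma(d/2+1)},\qquad\lambda(y)=c_d\,\mathbb E\big(y+\sqrt{1+1/\tau}\,\xi\big)_+^d,\qquad \eta=\lim\frac mn\Big(\frac{m\delta}{\sqrt{npq}}\Big)^d.$$

Two short-window cases need further notation. Let $\theta_a(u)=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2a+2\pi\mathrm ilu}$ be the density of $N(0,a)$ modulo $1$, with $\theta_\infty\equiv1$. Let
$$\gamma=\sqrt{pq/2},\qquad\omega=\frac{q(1-p^2)}{2p},\qquad\chi=\frac qp\lim\frac1{n^2}\sum_{1<b<B}(h_b-p)^2n_b^3\in[0,\infty].$$
On $\mathbb H=\{w\in\mathbb R^\tau:\sum_j w_j=0\}$ define
$$\Theta_t(w)=\int_0^1\prod_{j=1}^\tau\theta_{\omega+\chi}(u+w_j-\gamma Z_{t-j})\,du.$$

**Theorem 4.** *Consider a proper case with $\tau\ge2$ and $k\le1$. For $\Psi$, assume that $\eta$ exists and is finite, and that $\chi$ exists if $\tau\le3$. For $(\Phi,1)$, assume that $\zeta$ exists and is finite. Let $b_n=\sqrt{nq}\,n^{1/d}$ for $(\Phi,0)$ and $b_n=n^{1/d}$ otherwise. Then for all $x_t>0$,*
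$$\mathbb P\big(M(t)\le b_nx_t,\ t\in T\big)\to\mathbb E\exp\Big(-\sum_{t\in T}\Lambda_t(x_t)\Big),$$
*where $\Lambda_t$ is as follows.*

1. *For $(\Psi,0)$ and $(\Psi,1)$ with $\tau\ge4$,*
$$\Lambda_t(x)=(\lambda(0)+c_d\eta_t)\,x^{-d}.$$
2. *For $(\Phi,0)$ with $\tau\ge4$ and any $m=o(n)$,*
$$\Lambda_t(x)=c_d\,x^{-d}.$$
3. *For $(\Phi,1)$ with $\tau\ge3$,*
$$\Lambda_t(x)=e^{-d\rho^2\mathrm{sd}(\mathbf Z_t)^2/2}\,\lambda\Big(\sqrt{\tfrac2{p(1+p)}}+\rho\zeta_t+\rho\,\mathrm{dev}(\mathbf Z_t)\Big)\,x^{-d}.$$
4. *For $(\Psi,1)$ with $\tau=3$,*
$$\Lambda_t(x)=\frac1{2\pi}\int_{\mathbb H}Q\big(\sqrt{3/8}\,x\|w\|\big)\,\Theta_t(\sqrt{pq}\,w)\,dw+\eta_t\,x^{-2}.$$
5. *For $(\Psi,1)$ with $\tau=2$,*
$$\Lambda_t(x)=\big(\lambda(\eta_t/2)+c_1\eta_t\big)\,\Theta_t(0)\,x^{-1}.$$

The mixing variables $Z_t$ are the limits of the standardized edge counts. In case 1, the signal matters only if an anomalous vertex also has a small denominator. In case 3 it raises the numerator at every vertex. This accounts for the different detection scales below.

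## VII. Larger radii and comparison of power

The graphs are dense, so larger radii are elementary.

**Proposition 5.** *Let $k\ge2$ and $\tau\ge1$. With probability tending to one, $M(t)=\mathsf H_\tau(\mathcal E_t,\dots,\mathcal E_{t-\tau})$ for both $\Psi$ and $\Phi$. If $\zeta<\infty$, these variables, divided by $\varsigma$ when $\tau=1$, converge jointly to $M_t^*=\mathsf H_\tau(Z_t+\zeta_t,Z_{t-1},\dots,Z_{t-\tau})$.*

**Theorem 6.** *Fix $\ell\ge0$ and a proper case. Assume (2) for $(\Phi,0)$ with $\tau=1$.*

*(a) Let $M^*$ be the limit vector in Theorem 1(b), Theorem 2, Theorem 4 or Proposition 5. Then*
$$\beta\to\mathbb P\big(\mathsf H_\ell(M_0^*,\dots,M_{-\ell}^*)>x_\alpha\big),$$
*where $x_\alpha$ is the upper $\alpha$-quantile of the same variable with zero signal.*

*(b) With $m_*$ as in the table, $\beta\to\alpha$ if $m/m_*\to0$ and $\beta\to1$ if $m/m_*\to\infty$. For the two entries with explicit constants, it suffices that $\limsup m/m_*<1$ and $\liminf m/m_*>1$, respectively.*

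| Statistic | $m_*$ for $\tau=1$ | $m_*$ for proper $\tau\ge2$ |
|---|---|---|
| $(\Psi,0)$, $(\Psi,1)$ | $\frac{\sqrt2-1}{\delta}\sqrt{2pq\,n\log n}$ | $n^{1/2+1/(2\tau)}$ |
| $(\Phi,0)$ | $\frac{\sqrt2-1}{\delta q}\sqrt{pq(1-pq)\,n\log n}$ | none: $\beta\to\alpha$ for all $m=o(n)$ |
| $(\Phi,1)$, and $k\ge2$ | $\sqrt n$ | $\sqrt n$ |

For example, take $\ell=0$. The limiting power is $1-(1-\alpha)^{1+c_d\eta/\lambda(0)}$ in case 1 of Theorem 4, and $Q(Q^{-1}(\alpha)-\zeta/\sqrt2)$ in Theorem 2. The table also shows that for $k\le1$ the statistic $\Psi$ has limiting power $\alpha$ when $m\asymp\sqrt n$, contrary to [1, Corollary 2 and Proposition 4].

**Corollary 7.** *Fix $\ell\ge0$.*

1. *If $k=1$ and $\tau\ne2$, then $\liminf(\beta_\Phi-\beta_\Psi)\ge0$ for every $m=o(n)$, and the difference tends to $1-\alpha$ for some $m$. Thus $\Psi$ is asymptotically inadmissible.*
2. *If $k=0$ and $\tau\ge4$, the same holds with $\Psi$ and $\Phi$ exchanged.*
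3. *If $k=0$, $\tau=1$ and (2) holds, then $\Phi$ has the smaller threshold exactly when $p<(3-\sqrt5)/2$.*

The conclusion of [1, Corollary 6] therefore survives the correction. It is the case $\tau=1$, $\ell=0$ of the first item.

## VIII. Conclusion & Discussion

We have obtained limit laws and power for the locality scan statistics with arbitrary fixed windows. For three of the four statistics with $k\le1$, dividing by an estimated standard deviation worsens the detection scale by a power of $n$. This is consistent with the simulations in [1, Table I], where $\tau=1$ performed best.

Theorem 2 also bears on the request in [1] for a streaming version of $\Phi$. For $\tau=1$ and $k=1$, the edge counts alone give the same limiting power in this model.

Three questions are not settled here.

1. The windows are fixed. The transition from Fréchet to Gumbel behavior as $\tau$ grows with $n$ remains to be described. Since $n^{1/d}$ grows slowly, this matters for long windows on small graphs.
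2. The graphs are dense. In sparse graphs, radii $k\ge2$ need not reduce to edge counts.
3. Apart from Theorem 1(a), we assume one dominant block. Several large blocks and general random dot product graphs are not covered.

## Appendix: Proofs of the stated results

Besides the Hoeffding and bounded differences inequalities, we use two published results.

- **Gaussian coupling** (Zaitsev [14], with Strassen's theorem). Let $X$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $b$. For each $x>0$, it can be coupled with a centered Gaussian $X'$ of the same covariance so that $\mathbb P(\|X-X'\|>x)\le C_Ne^{-x/(C_Nb)}$.
- **Hanson–Wright inequality** [15]. If $X_1,\dots,X_n$ are independent and centered, and $|X_u|,|a_{uw}|\le1$, then $\mathbb P(|\sum_{u<w}a_{uw}X_uX_w|>nx)\le2e^{-cx}$ for $x\ge1$.

We often fix $r$ distinct vertices, called *roots*. Vertices within a block are exchangeable, so there are finitely many types of root tuples and estimates are automatically uniform over them. We pass to subsequences when convenient.

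**Lemma 8.** *Let $X_v$, $v\in V$, be random vectors in $\mathbb R^T$. Let $\xi_v$ be independent Gaussian vectors with standard normal coordinates. Suppose that for each fixed $r$, uniformly over roots, $(X_{v_i})_{i\le r}$ and $(\xi_{v_i})_{i\le r}$ can be coupled to differ by at most $n^{-1/3}$ outside a negligible event. Then, uniformly in $x_v\in[-\infty,\infty]^T$,*
$$\mathbb P(X_v\le x_v\ \forall v)-\prod_v\mathbb P(\xi_v\le x_v)\to0.$$

*Proof.* Truncating all thresholds to $[-2\sqrt{\log n},2\sqrt{\log n}]$ changes both terms by $o(1)$. After this, $\pi_v=\mathbb P(\xi_v\not\le x_v)\ge n^{-3}$, and moving the thresholds by $n^{-1/3}$ multiplies $\pi_v$ by $1+o(1)$. Hence
$$\mathbb P(X_{v_i}\not\le x_{v_i},\ i\le r)=(1+o(1))\prod_i\pi_{v_i}.$$
If $\sum_v\pi_v\le L$, the Bonferroni inequalities give the claim, because the $r$th inclusion–exclusion sum for the $\xi_v$ is at most $L^r/r!$. Otherwise, keep a set of vertices whose sum lies in $(L-1,L]$. This shows that both terms are at most $e^{1-L}+o(1)$. Let $L\to\infty$. ∎

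**Proof of Theorem 1.** (a) For $k=0$, the variable $\widetilde J_t(v)$ equals $\sum_u(A_t-A_{t-1})(v,u)$ or $\sum_uA_t(v,u)(1-A_{t-1}(v,u))$.

For $(\Psi,1)$, suppress the time and put $\bar A=A-P$. Then
$$\Psi(v)-\mathbb E\Psi(v)=\sum_u\Big(1+\sum_{w\ne u,v}P_{vw}P_{uw}\Big)\bar A_{vu}+\sum_{u<w}P_{uw}\bar A_{vu}\bar A_{vw}+\sum_{u<w}A_{vu}A_{vw}\bar A_{uw}.$$
The three sums are uncorrelated. The first has variance of order $n^3$. The other two have variance $O(n^2)$ and are $O(n\log^2n)$ outside a negligible event, by Hanson–Wright and by Hoeffding's inequality given the star of $v$.

So in all three cases $(\widetilde J_t(v)-\mu_{v,t})/s_{v,t}$ is within $O(n^{-1/2}\log^2n)$ of a unit-variance sum over $u$, outside a negligible event. The $u$th term is centered, is $O(n^{-1/2})$, and depends only on the history of the pair $\{v,u\}$. Let $\xi_v$ have the covariance of these sums over $t\in T$. Its off-diagonal entries are nonpositive. For $\Psi$ this holds because the sums are successive differences of independent variables. For $\Phi$ it follows from $A_{t-1}(1-A_{t-1})=0$.

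Given $r$ roots, delete the $O(1)$ terms that join two roots, so that the sums for different roots are independent. Apply the Gaussian coupling, and add independent Gaussian versions of the deleted terms. This verifies the hypothesis of Lemma 8.

Let $\pi_{v,t}=Q((x_t-\mu_{v,t})/s_{v,t})$. If $\sum_v\pi_{v,t}\to\infty$ for some $t$, both terms in (a) tend to zero. Suppose that all these sums are bounded. Then $\pi_{v,t}\to0$ in each block whose size diverges. The same holds in a bounded block, since its mean and standard deviation differ from those of $V_1$ by $o(s_{v,t})$. Nonpositive Gaussian correlations give
$$\mathbb P\Big(\bigcup_t\Big\{\xi_{v,t}>\frac{x_t-\mu_{v,t}}{s_{v,t}}\Big\}\Big)=\sum_t\pi_{v,t}+O\Big(\sum_{t\ne t'}\pi_{v,t}\pi_{v,t'}\Big).$$
Hence both terms in (a) equal $\exp(-\sum_{v,t}\pi_{v,t})+o(1)$. Only $n_1\ge cn$ was used.

(b) Under (1), the variance $s_{v,t}^2$ is asymptotic to $2npq$, $2n^3p^5q$ and $npq(1-pq)$ for $(\Psi,0)$, $(\Psi,1)$ and $(\Phi,0)$, respectively. For $k=0$ the change affects only $v\in K$, whose mean increases by $(m-1)\delta$ for $\Psi$ and by $(m-1)\delta q$ for $\Phi$. For $k=1$, counting triangles gives
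$$\mathbb E\Psi_{0;1}(v)-\mathbb E\Psi_{-1;1}(v)=\begin{cases}\binom m2p^2\delta,&v\notin K,\\(1+o(1))(m-1)np^2\delta,&v\in K.\end{cases}\tag{3}$$
For $v\notin K$, the standardized mean and the relative variance therefore change by $O(n^{-1/2}\log n)$, which has no effect on the limit.

The null means vanish for $\Psi$. For $\Phi$, the mean in a chatty block exceeds that in $V_1$ by $(n_b-1)(h_b(1-h_b)-pq)$. By (2) and the definition of $a_n$, the ratio $z_v=(a_n-\mu_v)/s_v$ is asymptotic to $\sqrt{2\log n}$ on $V_1$, and is at least $(1-o(1))\sqrt{2\log n}$ everywhere.

Now replace $a_n$ by $a_n+b_nx$. A block with $z_v\sim\sqrt{2\log n}$ has its tail sum multiplied by $e^{-x}+o(1)$. A block with $\liminf z_v/\sqrt{2\log n}>1$ contributes $o(1)$ before and after. This gives the term $e^{-x}$.

For $K$ at time $0$, the argument of $Q$ is $O(\sqrt{\log n})$, so the replacement changes the tail sum by a factor bounded above and below. This settles $\kappa\in\{0,\infty\}$. If $0<\kappa<\infty$, then $m\asymp\sqrt{n\log n}$ and the argument is asymptotic to $\sqrt{2\log m}\sim\sqrt{\log n}$. The factor then tends to $e^{-x/\sqrt2}$. Apply (a). ∎

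**Proof of Theorem 2.** Fix $t$. Put $W=A_t-A_{t-1}$ and $\bar W=W-\mathbb EW$. For a pair $e=\{u,w\}$ not containing $v$, let $I_{v,e}=A_t(v,u)A_t(v,w)$. Then
$$\widetilde J_t(v)=\sum_uA_t(v,u)(1-A_{t-1}(v,u))+\sum_eI_{v,e}\mathbb EW_e+\sum_e(\mathbb EI_{v,e})\bar W_e+U_v,$$
where $U_v=\sum_e(I_{v,e}-\mathbb EI_{v,e})\bar W_e$.

We estimate the first three sums uniformly in $v$, using Hoeffding's inequality. The first is $npq+o_P(n)$. The second is $p^2\mathbb E(\mathcal E_t-\mathcal E_{t-1})+o_P(n)$ for $v\notin K$, and is $O(n)$ for $v\in K$.

In the third, include the pairs containing $v$, with the coefficients prescribed by the block matrix. This changes it by $O_P(\sqrt n\log n)$, and the result depends on $v$ only through its block. All but $o(n^2)$ of the coefficients equal $p^2$. By Chebyshev's inequality for each of the $B$ blocks, the third sum is $p^2\sum_e\bar W_e+o_P(n)$, with $e$ ranging over all pairs. Hence
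$$\widetilde J_t(v)=npq+p^2(\mathcal E_t-\mathcal E_{t-1})+U_v+o_P(n)\tag{4}$$
uniformly over $v\notin K$, with an additional $O(n)$ on $K$.

We have $\operatorname{Var}U_v\sim\binom n2p^2(1-p^2)\,2pq\sim2\sigma^2$. Fix $r$ roots and delete from each $U_{v_i}$ the pairs meeting a root. Outside a negligible event this costs $O(\sqrt n\log n)$. Given the stars of the roots in $G_t$, what remains is a sum of independent, centered, bounded vectors.

The $(i,j)$ entry of its conditional covariance has expectation $\mathbf 1\{i=j\}\operatorname{Var}U_{v_i}+O(n)$. It is a function of $O(n)$ independent indicators, each with influence $O(n)$. It is therefore within $n^{3/2}\log n$ of its expectation outside a negligible event. After standardization, the conditional covariance matrix and its square root differ from the identity by $O(n^{-1/2}\log n)$. The Gaussian coupling, applied conditionally, shows that Lemma 8 applies to $U_v/\sqrt{\operatorname{Var}U_v}$ with independent standard normals.

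Let $\tilde s_b$ be the null standard deviation of $U_v$ on $V_b$. For $b<B$ the alternative changes it by $O(1)$. If $n_b\ge n^{2/3}$, we obtain
$$\max_{v\in V_b}U_v=\tilde s_b\sqrt{2\log n_b}+o_P(n).$$
Smaller blocks, including $K$, fall short of $V_1$ by at least $cn\sqrt{\log n}$ with probability tending to one. The expansion follows from (4) with
$$a_n=npq+\max\Big\{\tilde s_1\sqrt{2\log n},\ \max_{1<b<B}\tilde s_b\sqrt{2\log n_b}\Big\}.$$
The central limit theorem for the independent counts $\mathcal E_t$ gives the last assertion. ∎

Proposition 3 and Theorem 4 need local estimates. The first is a version of the classical lattice local limit theorem.

**Lemma 9.** *Fix $N$ and let $s\to\infty$. Let $X=\sum_eI_ea_e$ have $O(s^2)$ terms, with independent Bernoulli variables $I_e$ and vectors $a_e\in\{0,1\}^N$. Suppose that $\operatorname{Cov}(X)/s^2\to\Sigma$. Suppose also that each member of a fixed basis of $\mathbb Z^N$ equals $a_e$ for at least $cs^2$ indices with $\mathbb EI_e=p$. Then, uniformly in $y\in\mathbb Z^N$ and with $z=(y-\mathbb EX)/s$,*
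$$s^N\mathbb P(X=y)=\varphi_\Sigma(z)+o(1)e^{-|z|},$$
*where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.*

*Proof.* The basis terms bound the modulus of the characteristic function by $e^{-cs^2\|\vartheta\|^2}$ for $\vartheta\in[-\pi,\pi]^N$, and they make $\Sigma$ nonsingular. Fourier inversion, the central limit theorem and dominated convergence give the formula with a uniform error $o(1)$.

Next split $X$ into two independent sums, each containing half of the basis terms of each kind. Both have point probabilities $O(s^{-N})$. If $X=y$, one of them deviates from its mean by at least $s|z|/2$. Hoeffding's inequality gives $s^N\mathbb P(X=y)\le Ce^{-c|z|^2}$, which yields the weighted error. ∎

Now let $\tau\ge2$ and $k\le1$. Fix roots $v_1,\dots,v_r$ and times $t_1,\dots,t_r\in T$. Let $Y_{ij}=J_{t_i,t_i-j;k}(v_i)$ for $0\le j\le\tau$, omitting $j=0$ for $(\Phi,0)$. Let $N$ be the number of coordinates of $Y$.

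Put $\hat Z_t=(\mathcal E_t-\mathbb E\mathcal E_t)/\varsigma$ for $-\ell-\tau\le t\le0$. If $k=0$, let $g\equiv1$. If $k=1$, let $g$ be continuous and compactly supported, with $0\le g\le1$. Define $s$ and $f_{ij}$ as follows.

| Statistic | $s$ | $f_{ij}(z)$ |
|---|---|---|
| $(\Psi,0)$ | $\sqrt{npq}$ | $\varphi(z)$ |
| $(\Phi,0)$ | $p\sqrt{nq}$ | $\varphi(z)$ |
| $(\Phi,1)$ | $\sigma$ | $\varphi(z-\rho Z_{t_i-j})$ |
| $(\Psi,1)$ | $np^2\sqrt{npq}$ | $\varphi(z)\,\theta_{\omega+\chi_{ij}}(\psi_{ij}(z)-\gamma Z_{t_i-j})$ |

The numbers $\chi_{ij}\in[0,\infty]$ and the deterministic functions $\psi_{ij}$ are constructed, along a subsequence, in the next proof. They have three properties:

- $\psi_{ij}'\sim\sqrt{npq}$ uniformly on bounded sets;
- for fixed $i$, they are the same for all $j\ge1$;
- $\chi_{ij}=\chi$ if $j\ge1$ and $v_i\in V_1\cup K$.

**Lemma 10.** *There are a $\sigma$-field $\mathcal F$ and $\mathcal F$-measurable $\mu_i,\Delta_i$ such that, with $z_{ij}=(y_{ij}-\mu_i)/s-\Delta_i\mathbf 1\{j=0\}$,*
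$$\mathbb P(Y=y\mid\mathcal F)\le Cs^{-N}e^{-c|z|},\tag{5}$$
$$\mathbb E\big[g(\hat Z)\mathbf 1\{Y=y\}\mid\mathcal F\big]=s^{-N}\Big(\mathbb E_Z\Big[g(Z)\prod_{i,j}f_{ij}(z_{ij})\Big]+o(1)e^{-c|z|}\Big).\tag{6}$$
*Both hold uniformly, up to additive errors whose absolute sum over $y$ has negligible expectation. For $\Psi$,*
$$s\Delta_i=\mathbb E\Psi_{t_i;k}(v_i)-\mathbb E\Psi_{t_i-1;k}(v_i),$$
*and for $(\Phi,1)$,*
$$s\Delta_i=npq+\mathbf 1\{t_i=0\}\,\delta\binom{|\mathcal N_0(v_i)\cap K|}2.$$

*Proof.* **Step 1: $k=0$.** Let $\mathcal F$ record the pairs of roots at all times. For $\Phi$, let it also record the star of $v_i$ at time $t_i$. The $Y_{ij}$ are then conditionally independent Bernoulli sums. Outside a negligible event their variances are $(1+o(1))s^2$, and for fixed $i$ their means for $j\ge1$ agree up to $O(1)$. Apply Lemma 9.

**Step 2: $k=1$, given the stars.** Let $\mathcal S$ record the stars of all roots at all times. Let $\mathcal N_{ij}$ be the neighbor set used in $Y_{ij}$. Up to an $\mathcal S$-measurable term, $Y_{ij}$ counts the edges of $G_{t_i-j}$ between non-roots in $\mathcal N_{ij}$. Coordinates that count edges of the same graph belong to different roots.

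Outside a negligible event, each $\mathcal N_{ij}$ has size $(p+o(1))n$, and two sets belonging to different roots share $(p^2+o(1))n$ vertices. Moreover, every cell of the Venn diagram of the sets used in one graph contains at least $cn$ vertices of $V_1$.

Apply Lemma 9, at scale $\sigma$, to $Y$ together with the edge counts. For each graph, the pairs lying in none of its sets and the pairs lying in exactly one provide the basis. The conditional covariances within one graph satisfy
$$\operatorname{Var}Y_{ij}\sim(1+\rho^2)\sigma^2,\qquad\operatorname{Cov}(Y_{ij},Y_{i'j'})\sim\rho^2\sigma^2,\qquad\operatorname{Cov}(Y_{ij},\hat Z_{t_i-j})\sim\rho\sigma.$$
Each $\hat Z_t$ has conditional mean $o(1)$ and variance $1+o(1)$, and different graphs are conditionally independent. Summing over the edge counts gives
$$\mathbb E[g(\hat Z)\mathbf 1\{Y=y\}\mid\mathcal S]=\sigma^{-N}\Big(\mathbb E_Z\Big[g(Z)\prod_{i,j}\varphi\Big(\frac{y_{ij}-\nu_{ij}}\sigma-\rho Z_{t_i-j}\Big)\Big]+o(1)e^{-c|y-\nu|/\sigma}\Big)\tag{7}$$
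and $\mathbb P(Y=y\mid\mathcal S)\le C\sigma^{-N}e^{-c|y-\nu|/\sigma}$. Here $\nu_{ij}$ may be any quantity within $o(n)$ of $\mathbb E[Y_{ij}\mid\mathcal S]$.

Outside a negligible event, the stars of the other roots change this conditional mean by $O(\sqrt n\log n)$. For $\Phi$, the edges at $v_i$ itself contribute $np+o(n)$ if $j=0$, and $np^2+o(n)$ otherwise. This proves the lemma for $(\Phi,1)$, with $\mathcal F=\mathcal S$ and
$$\mu_i=np^2+\sum_{\{u,w\}\subset\mathcal N_{t_i}(v_i)}P_{-1}(u,w).$$

**Step 3: averaging over the stars for $(\Psi,1)$.** Let $\mathcal F$ record only the pairs of roots. Take $\nu_{ij}$ to be the conditional mean of $Y_{ij}$ given the star of $v_i$ at time $t_i-j$. These variables are independent given $\mathcal F$, so we can average (7) one coordinate at a time.

Drop the indices. Let $D_b$ be the number of neighbors of the root in $V_b$, let $D=\sum_bD_b$, and let $\mathbf P$ be the block matrix at that time. Then
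$$\nu=F(D)+R,\qquad F(x)=x+\frac{px(x-1)}2,\qquad R=\sum_{b\ge2}(\mathbf P_{bb}-p)\binom{D_b}2.$$
Write $y=\mathbb E\nu+sz$. The right side of (7) has bounded sum over $y$. At negligible cost we may therefore replace the good event of Step 2 by the event that $D\ge np/2$ in every coordinate.

We first show that
$$\mathbb E\big[\sigma^{-1}e^{-c|y-\nu|/\sigma}\,\mathbf 1\{D\ge np/2\}\mid\mathcal F\big]\le Cs^{-1}e^{-c'|z|}.\tag{8}$$
Condition on $D_2,\dots,D_B$ and sum over the values $a$ of $D_1$. Their probabilities are at most $Cn^{-1/2}e^{-|a-\mathbb ED_1|/\sqrt n}$. Also
$$|z|\le\frac{|y-\nu|}s+C\Big(1+\sum_b\frac{|D_b-\mathbb ED_b|}{\sqrt n}\Big).$$
For small $c'$, each summand is thus at most
$$Cs^{-1}e^{-c'|z|}\,e^{-c|y-\nu|/(2\sigma)}\exp\Big(\sum_{b\ge2}\frac{|D_b-\mathbb ED_b|}{\sqrt n}\Big).$$
Consecutive values of $\nu$ differ by at least a constant times $\sigma$, so the factor involving $y-\nu$ has bounded sum. The last factor has bounded expectation. This proves (8).

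Inequality (8) gives (5) and controls the error term in (7). It also reduces (6) to uniform convergence for bounded $z$ and $Z$, which we now prove.

Put $D^*=F^{-1}(y-R)$. Since $R=o(n^2)$, we always have $D^*\sim np$ and $F'(D^*)\sim np^2$. By (1), $\operatorname{Var}R=o(n^3)$ and $\operatorname{Var}(D-D_1)=o(n)$. Hence $D^*=\mathbb ED+\sqrt{npq}\,(z+o_P(1))$. The binomial local limit theorem for $D_1$ gives
$$\mathbb P(D=a\mid \mathcal F,D_2,\dots,D_B)=\frac{\varphi(z)+o_P(1)}{\sqrt{npq}}\qquad(|a-D^*|\le n^{1/4}).$$
Other values of $a$ contribute negligibly to (7). In this range, $(y-R-F(a))/\sigma=(1+o(1))(D^*-a)/\sqrt\omega$, because $\sigma=np^2\sqrt\omega$. Summing over $a$ and using $\rho\sqrt\omega=\gamma$, we obtain
$$\frac s\sigma\,\mathbb E\Big[\varphi\Big(\frac{y-\nu}\sigma-\rho Z\Big)\Bigm|\mathcal F\Big]=\varphi(z)\,\mathbb E[\theta_\omega(D^*-\gamma Z)\mid\mathcal F]+o(1),\tag{9}$$
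with $Z$ held fixed. The $o_P(1)$ terms may be integrated because the conditional sums are uniformly bounded.

Let $\psi(z)=F^{-1}(y-\mathbb ER)$, so that $\psi'\sim s/(np^2)=\sqrt{npq}$. Pass to a subsequence along which $\operatorname{Var}R/(n^2p^4)\to\chi'\in[0,\infty]$. For a non-chatty root at a negative time, $\operatorname{Var}\binom{D_b}2=n_b^3p^3q+O(n_b^2)$, so $\chi'=\chi$.

Suppose that $\chi'<\infty$. Linearizing each $\binom{D_b}2$ costs $O_P(n_b)=o_P(n)$. The linear part is a sum of independent terms of size $o(n)$. Therefore
$$D^*-\psi(z)=-(1+o(1))\frac{R-\mathbb ER}{np^2}\ \xrightarrow{d}\ N(0,\chi').$$
The expectation on the right of (9) is then $\theta_{\omega+\chi'}(\psi(z)-\gamma Z)+o(1)$.

Suppose that $\chi'=\infty$. Some block with $\mathbf P_{bb}\ne p$ then has $n_b^{3/2}/n\to\infty$. Given an integer $l\ne0$, add to $D_b$ an integer
$$h\sim \frac{np^2}{2|l|\,|\mathbf P_{bb}-p|\,\mathbb ED_b}.$$
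The right side tends to infinity and is $o(\sqrt{n_b})$. The shift therefore changes the law of $D_b$ by $o(1)$ in total variation, while it multiplies $e^{2\pi\mathrm ilD^*}$ by $-1+o_P(1)$. Hence $\mathbb E[e^{2\pi\mathrm ilD^*}\mid\mathcal F]\to0$. The Fourier series of $\theta_\omega$ converges absolutely, so the expectation in (9) tends to $1=\theta_\infty$. ∎

**Proof of Proposition 3.** By (5), a given denominator is at most $1$ with probability $O(s^{-d})$. The proper cases are exactly those with $ns^{-d}\to0$, so a union bound applies.

In an improper case, (6) shows that the denominator at a given $v\in V_1$ and time $0$ vanishes with probability at least $cs^{-d}$. By (5), two such denominators both vanish with probability at most $Cs^{-2d}$. Since $ns^{-d}\ge c$, the second moment inequality completes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal X_{v,t}$ be the event that the numerator of $\widetilde J_t(v)$ exceeds $b_nx_t$ times its denominator. By Proposition 3, it suffices to find the probability that none of these events occurs.

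**Step 1: the shifts.** For $(\Phi,1)$, outside a negligible event, $\Delta_i=O(1)$ for all roots, and
$$\Delta_i\to\sqrt{2/(p(1+p))}+\rho\zeta_{t_i}\qquad(v_i\notin K).$$
For $\Psi$, we have $\Delta_i=0$ if $t_i<0$. If $t_i=0$ and $v_i\in K$, then $\Delta_i=(1+o(1))(m-1)\delta/\sqrt{npq}$. If $t_i=0$ and $v_i\notin K$, then (3) and $m=O(n^{(\tau+1)/(2\tau)})$ give $\Delta_i\to0$, except that $\Delta_i\to\eta/2$ when $\tau=2$. For $(\Phi,0)$, put $\Delta_i=0$.

In every case $\Delta_i=o(n^{1/d})$. The weights $(1+\Delta_i)^d/n$ have bounded sum over vertices and times.

**Step 2: one root.** Summing (6) over the event $\bigcap_i\mathcal X_{v_i,t_i}$ gives, inside $\mathbb E_Z$, a product of one lattice sum $I_i$ per root. Fix a root, drop its index, and leave $(\Phi,0)$ aside for the moment.

Put $\varepsilon=1/(x_tn^{1/d})$. Write $z=(z_0,u\mathbf 1+w)$ with $w\in\mathbb H$. The volume element is $\sqrt\tau\,dz_0\,du\,dw$, and the exceedance set is
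$$\|w\|<\varepsilon\sqrt d\,(\Delta+z_0-u).\tag{10}$$
Properness means that the mesh $1/s$ is $o(\varepsilon)$. Moving a point within a lattice cell therefore amounts to changing $\Delta$ by $o(1)$ in (10), and it changes each $f_j$ by $o(1)$ on bounded sets. The normalized sum of the envelope $e^{-c|z|}$ over (10) is $O(\varepsilon^d(1+\Delta)^d)$, and the part with $|z|>L$ is a vanishing fraction of this bound as $L\to\infty$. So $I$ equals the integral of $\prod_jf_j$ over (10), up to $o(\varepsilon^d(1+\Delta)^d)$. The formulas in this step hold up to that error.

Suppose that $f_j(z)=\varphi(z-\mathbf b_j)$ with $\mathbf b$ bounded. Since $\varepsilon(1+\Delta)\to0$, we may set $w=0$ in the integrand. A ball of radius $a\sqrt d$ in $\mathbb H$ has volume $(2\pi)^{d/2}c_da^d$. Also
$$\sqrt\tau\prod_{j=1}^\tau\varphi(u-\mathbf b_j)=(2\pi)^{-d/2}e^{-d\,\mathrm{sd}(\mathbf b)^2/2}\,\sqrt\tau\,\varphi\big(\sqrt\tau(u-\bar{\mathbf b})\big).$$
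It follows that
$$I=\varepsilon^de^{-d\,\mathrm{sd}(\mathbf b)^2/2}\,\lambda\big(\Delta+\mathrm{dev}(\mathbf b)\big).\tag{11}$$
This covers $(\Psi,0)$ with $\mathbf b=0$, and $(\Phi,1)$ with $\mathbf b=\rho\mathbf Z_t$.

For $(\Phi,0)$, the numerator is $(1+o(1))npq$ outside a negligible event, for every vertex and every $m=o(n)$. The exceedance set then lies between the two sets $\|w\|<(1\pm o(1))\varepsilon\sqrt d$. The same calculation gives $I=c_d\varepsilon^d$.

For $(\Psi,1)$, each factor $\theta$ oscillates with periods of length $(1+o(1))/\sqrt{npq}$ and has average $1+o(1)$ over each period. There are two regimes.

*The case $\varepsilon(1+\Delta)\sqrt n\to\infty$.* Tile the space by products of periods. Moving within a tile changes $\Delta$ in (10) by $o(1+\Delta)$. All factors $\theta$ can therefore be replaced by $1$, and (11) holds with $\mathbf b=0$. This regime contains all roots when $\tau\ge4$. It also contains the roots in $K$ at time $0$ when $\tau=3$ and $\eta>0$.

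*The case $\varepsilon(1+\Delta)\sqrt n=O(1)$.* Integrate first over $z_0$, which ranges over a half-line. This replaces its factor $\theta$ by $1$. For $j\ge1$ we have $\psi(u+w_j)=\psi(u)+\sqrt{npq}\,w_j+o(1)$. For a non-chatty root, averaging over periods in $u$ then replaces the other factors $\theta$ by $\Theta_t(\sqrt{npq}\,w)$. Hence
$$I=(2\pi)^{-d/2}\int_{\mathbb H}\mathbb P\Big(\Delta+\sqrt{1+1/\tau}\,\xi>\frac{\|w\|}{\varepsilon\sqrt d}\Big)\Theta_t(\sqrt{npq}\,w)\,dw.\tag{12}$$
If $\tau=3$ and $\Delta\to0$, rescaling $w$ by $\sqrt n$ shows that $nI$ tends to the integral term in case 4. If $\tau=2$, then $\varepsilon(1+\Delta)\sqrt n=O(n^{-1/4})$ for every root, and (12) becomes $I=\varepsilon\lambda(\Delta)\Theta_t(0)$.

**Step 3: summing over roots.** Let $W_r$ be the sum of $\prod_i\mathbf 1_{\mathcal X_{v_i,t_i}}$ over ordered tuples of distinct roots and all times $t_i\in T$. By (5), $\mathbb EW_r=O(1)$ for each $r$.

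Chatty roots have total weight $o(1)$. So do roots in $K$, unless the statistic is $\Psi$, the time is $0$ and $\eta>0$. In that case $\Delta\to\infty$ and $m\lambda(\Delta)/n\to c_d\eta$. Adding the contribution of $V_1$ from Step 2 gives
$$\mathbb E[g(\hat Z)W_r]\to\mathbb E[g(Z)\Lambda^r],\qquad\Lambda=\sum_{t\in T}\Lambda_t(x_t).\tag{13}$$

**Step 4: repeated exceedances at one vertex.** Let $t'<t$, so that $t'<0$. Outside a negligible event, $\mathcal X_{v,t'}$ forces
$$|J_{t',t'-\tau;k}(v)-J_{t',t'-1;k}(v)|\le Csn^{-1/d}\log^2n.$$
This follows from (5) and (10), or from the estimate of the numerator for $(\Phi,0)$.

Condition on all graphs after time $t'-\tau$. They determine $\mathcal X_{v,t}$ and $J_{t',t'-1;k}(v)$. Up to negligible mass, $J_{t',t'-\tau;k}(v)$ has conditional point probabilities $O(1/s)$. For $\Psi$ this follows from independence and (5). For $\Phi$ it holds because the count includes at least $cs^2$ independent Bernoulli$(p)$ terms. Since $sn^{-1/d}\to\infty$,
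$$\sum_v\mathbb P(\mathcal X_{v,t}\cap\mathcal X_{v,t'})\le Cn^{-1/d}\log^2n\;\mathbb EW_1+o(1)\to0.$$

**Step 5: conclusion.** Let $W$ count the vertices with at least one exceedance, and let $(W)_r$ be its falling factorial. Then $(W)_r\le W_r\le|T|^r(W)_r$, so all moments of $W$ are bounded. By Step 4, $(W)_r=W_r$ with probability tending to one. The Cauchy–Schwarz inequality now shows that (13) holds with $(W)_r$ in place of $W_r$.

The variable $\Lambda$ is bounded on the support of $g$. The Bonferroni inequalities therefore give
$$\mathbb E[g(\hat Z)\mathbf 1\{W=0\}]\to\mathbb E[g(Z)e^{-\Lambda}].$$
For $k=1$, let $g$ increase to $1$ and use the tightness of $\hat Z$. ∎

**Proof of Proposition 5.** Except with probability at most $n^2(1-p^2)^{n_1-2}$, every two vertices of $G_t$ have a common neighbor in $V_1$. When this holds at all relevant times, every ball of radius $k\ge2$ is $V$, so $J_{t,t';k}(v)=\mathcal E_{t'}$. The limit follows from the central limit theorem and the continuous mapping theorem. ∎

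**Proof of Theorem 6.** (a) For finite signal, $M^*$ has a density that is positive on $\mathbb R^{\ell+1}$, or on $(0,\infty)^{\ell+1}$ in Theorem 4. This is immediate in Theorem 1. In Theorem 4 it follows by conditioning on $Z$. In Theorem 2 and Proposition 5, $M_t^*$ is an increasing affine function of $Z_t$ given the earlier $Z$'s.

Thus $\mathsf H_\ell$ is almost surely continuous at $M^*$, and $\mathsf H_\ell(M^*)$ has a continuous law with unique quantiles. The normalizing constants are common to all times and both hypotheses, so they change $S_{\tau,\ell,k}$ only by a deterministic increasing affine map. The continuous mapping theorem gives (a). If $M_0^*=\infty$, the other coordinates are tight and the power tends to one.

(b) With the past fixed, $S_{\tau,\ell,k}$ increases with $M(0)$. For $\Psi$, and for $(\Phi,0)$ with $\tau=1$, $M(0)$ increases when edges are added to $G_0$. By Proposition 5, the same holds for $k\ge2$ with probability tending to one. In these cases the natural coupling makes $\beta$ monotone in $m$, up to $o(1)$.

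For the entries with explicit constants, it therefore suffices to take $m\sim\vartheta m_*$ with $\vartheta\ne1$ close to $1$. By the proof of Theorem 1(b), the argument of $Q$ on $K$ is asymptotic to
$$\big(\sqrt2-\vartheta(\sqrt2-1)\big)\sqrt{\log n}.$$
Since $m=n^{1/2+o(1)}$, we get $\kappa=0$ for $\vartheta<1$ and $\kappa=\infty$ for $\vartheta>1$.

For the other entries, $m/m_*\to0$ gives $\eta=0$ or $\zeta=0$, so $\beta\to\alpha$. In case 2 of Theorem 4 the limit does not depend on $m$ at all. As $\eta\to\infty$ or $\zeta\to\infty$, we have $M_0^*\to\infty$ in probability while the law of the other coordinates is fixed, so the limiting power tends to one. Monotonicity now settles $m/m_*\to\infty$, except for $(\Phi,1)$.

For $(\Phi,1)$ and $m/\sqrt n\to\infty$, choose $K'\subset K$ with $|K'|\sim L\sqrt n$. Couple $G_0$ with a subgraph $G_0'$ in which only $K'$ changes, so that the two differ only inside $K$. Vertices outside $K$ have the same neighborhoods in both. Hence $M(0)$ is at least the maximum over $v\notin K$ computed from $G_0'$.

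The proofs of Theorems 2 and 4 give the same joint limits when a deterministic set of $o(n)$ non-chatty vertices is omitted at time $0$. In Theorem 2, block $V_1$ still has $n-o(n)$ vertices. In Theorem 4, the omitted weight is $o(1)$. So $\liminf\beta$ is at least the limiting power for $K'$. Let $L\to\infty$. ∎

**Proof of Corollary 7.** For item 1, pass to a subsequence along which $m/\sqrt n$ converges in $[0,\infty]$. If the limit is infinite, then $\beta_\Phi\to1$. If it is finite, then $\beta_\Psi\to\alpha$. In that case $\lim\beta_\Phi\ge\alpha$, because $M_0^*$ can be coupled to increase with $\zeta$ while the other coordinates stay fixed. For $\sqrt n\ll m\ll\sqrt{n\log n}$, the difference tends to $1-\alpha$.

For item 2, $\beta_\Phi\to\alpha$ always. Monotonicity gives $\liminf\beta_\Psi\ge\alpha$, and $\beta_\Psi\to1$ for $n^{1/2+1/(2\tau)}\ll m\ll n$.

For item 3, the squared ratio of the thresholds of $\Phi$ and $\Psi$ is $(1-pq)/(2q^2)$. It is less than one exactly when $p^2-3p+1>0$. ∎
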